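\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vcdim}{\mathrm{VCdim}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\GapVC}[1]{\textsc{Gap-VC}$_{#1}$}
\newcommand{\GapCSP}[1]{\textsc{Gap-CSP}$_{#1}$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Hardness of Approximating Graph VC-Dimension\\ Within Every Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set $X$ of vertices of a graph is \emph{shattered} if the closed neighborhoods cut out all $2^{|X|}$ of its subsets, and the \emph{VC-dimension} of the graph is the maximum size of such a set. Computing this number is $W[1]$-hard when it is taken as the parameter. In this paper, we study its approximation. The main result is that, for every constant $\rho>2$, the non-existence of a fixed-parameter $\rho$-approximation is \emph{equivalent} to the Parameterized Inapproximability Hypothesis (PIH). Thus either no constant factor can be achieved, or every factor above $2$ can. The hardness holds in every hereditary graph class of unbounded VC-dimension. Earlier results of this kind relied on the now refuted Gap-ETH or on an average-case assumption. We also give a reduction from the exact $k$-Clique problem that creates any gap $\rho\le k$ in time $n^{\bigO(\rho^{1/4}k^{3/4}\log(k\log n))}$. All reductions are deterministic, and none uses the PCP theorem.
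\end{abstract}

\textbf{Keywords:} VC-dimension, graph, parameterized complexity, hardness of approximation

\section{Introduction}

The \emph{VC-dimension}, introduced by Vapnik and Chervonenkis~\cite{VC71}, measures how rich a set system is. It controls the number of examples needed in PAC-learning~\cite{BEHW89} and the size of $\varepsilon$-nets~\cite{HW87}. For an explicitly given set system, exhaustive search finds it in quasi-polynomial time. The problem is LOGNP-complete~\cite{PY96}, and it is $W[1]$-hard when parameterized by the dimension~\cite{DEF93}.

The VC-dimension of a graph is that of its closed neighborhoods. It has been applied to identifying codes~\cite{BLLPT15} and to diameter computation~\cite{DHV22}, among other problems. Coudert, Csik\'os, Ducoffe and Viennot~\cite{CCDV24} designed a practical exact algorithm for it. They also proved that an instance $(G,k)$ of $k$-Clique can be turned, in time $\bigO(k2^kn^2)$, into a graph whose VC-dimension reaches $k$ exactly when $G$ has a $k$-clique~\cite[Theorem~1]{CCDV24}. Other proofs of $W[1]$-hardness for graphs appear in~\cite{BFS19,DGMR23}, and structural parameters are studied in~\cite{DGMR23,FGMT25}. These $W[1]$-hardness proofs only separate two consecutive values. For the sampling bounds above, however, an estimate within a constant factor would be enough.

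Approximation has been studied for set systems. Manurangsi and Rubinstein~\cite{MR17} proved quasi-polynomial time lower bounds for factors below $2$, under the randomized Exponential Time Hypothesis (ETH). The closest work to ours is that of Manurangsi~\cite{Man23}. Assuming either Gap-ETH or the Strongish Planted Clique Hypothesis, he excluded the factor $o(\log n)$ in polynomial time and the factor $o(k)$ in fixed-parameter tractable (FPT) time. ETH was refuted in 2026 (see~\cite{SH26,Gas26}), and Gap-ETH with it. Of these two parameterized lower bounds, only the one based on an average-case assumption remains.

\paragraph*{Our Contributions.}
We identify the exact assumption under which the VC-dimension has no constant-factor FPT approximation. It is the Parameterized Inapproximability Hypothesis (PIH) of Lokshtanov, Ramanujan, Saurabh and Zehavi~\cite{LRSZ20}, the parameterized counterpart of the PCP theorem. PIH was derived from ETH in~\cite{GLRSW24}. To the best of our knowledge, it has been neither refuted nor derived from $\mathrm{FPT}\ne W[1]$.

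The \emph{main contribution} is a pair of FPT reductions. The first turns any constant gap for binary constraint satisfaction into an arbitrarily large constant gap for graph VC-dimension (Theorem~\ref{thm:hard}). The second goes back from any gap above $2$ (Theorem~\ref{thm:converse}). Hence PIH excludes every constant factor, and any assumption that excludes even one factor above $2$ implies PIH. The factors in~\cite{Man23} are larger than ours, while our assumption is the weakest possible for its conclusion. We do not prove that these gap problems are $W[1]$-hard. The two theorems show that doing so amounts to proving the $W[1]$-hardness form of PIH.

Our next contribution starts, like the theorem of Coudert et al., from $k$-Clique with no gap at all. It produces any gap $\rho\le k$, in time $n^{\bigO(\rho^{1/4}k^{3/4}\log(k\log n))}$ (Theorem~\ref{thm:clique}). This is not an FPT reduction, but for constant $\rho$ it is faster than exhaustive search once $k\ge(\log\log n)^5$. In particular, if detecting cliques of logarithmic size takes time $n^{(\log n)^{1-o(1)}}$ in the \emph{worst case}, then the VC-dimension has no polynomial-time $(\log n)^{1/2-\varepsilon}$-approximation.

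Both hardness results come from one construction (Theorem~\ref{thm:main}). Above a small threshold, it preserves the optimum of a general constraint satisfaction problem up to an additive error of $5$.

\smallskip
\textbf{Organization.} Section~\ref{sec:def} fixes the terminology, and Section~\ref{sec:hard} states the results and derives their consequences. Section~\ref{sec:bounds} contains two bounds on shattered sets, which are used in Section~\ref{sec:red} to analyze the construction. Theorems~\ref{thm:hard}--\ref{thm:clique} are proved in Appendices~\ref{app:hard}--\ref{app:clique}.

\section{Definitions and notation}\label{sec:def}

Logarithms are binary, and $[t]=\{1,\dots,t\}$. Graphs are finite, simple and undirected. We write $N[v]$ for the set formed by a vertex $v$ and its neighbors. The \emph{trace} of $v$ on a vertex set $X$ is $N[v]\cap X$. The set $X$ is \emph{shattered} if each of its subsets is the trace of some vertex, and $\vcdim(G)$ is the maximum size of a shattered set in $G$.

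For a constant $\rho\ge1$, the problem \GapVC{\rho} has input $(G,k)$ and parameter $k$. The answer must be yes if $\vcdim(G)\ge k$, and no if $\vcdim(G)<k/\rho$. A \emph{$\rho$-approximation} outputs a number between $\vcdim(G)/\rho$ and $\vcdim(G)$. It is \emph{FPT} if it runs in time $f(\vcdim(G))\,n^{c}$ on $n$-vertex graphs, for a constant $c$ and a computable non-decreasing function $f$.

An FPT $\rho$-approximation exists if and only if \GapVC{\rho} is FPT. In one direction, run the approximation for $f(k)n^c$ steps, and answer no exactly when it stops with an output below $k/\rho$. In the other, solve the gap problem for $k=1,2,\dots$ until the first negative answer, and output $(k-1)/\rho$. At that point $\vcdim(G)\le k-1\le\rho\,\vcdim(G)$.

A \emph{binary CSP} has $k$ variables over a domain of size $n\ge2$, and $m\ge1$ constraints on distinct pairs of variables. Each constraint is given by its list of allowed pairs of values. For a constant $\delta\in(0,1)$, the problem \GapCSP{\delta} takes a binary CSP as input and has parameter $k$. The answer must be yes if the CSP is satisfiable, and no if every assignment violates at least $\delta m$ constraints. \emph{PIH} states that \GapCSP{\delta} is not FPT for some $\delta>0$. Its \emph{$W[1]$-hardness form} states that \GapCSP{\delta} is $W[1]$-hard for some $\delta>0$.

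\section{Hardness of approximation}\label{sec:hard}

The $k$-Clique problem is the binary CSP with domain $V(G)$ in which every two variables must take adjacent values. The following statement, proved in Appendix~\ref{app:hard}, is therefore a gap version of~\cite[Theorem~1]{CCDV24}.

\begin{theorem}\label{thm:hard}
Fix an integer $\rho\ge1$ and a constant $\delta\in(0,1)$. For any binary CSP with $k$ variables, $m$ constraints and domain size $n$, there are a graph $H$ and an integer $t=\bigO(k+m)$ such that:
\begin{itemize}
\item if the CSP is satisfiable, then $\vcdim(H)\ge t$;
\item if every assignment violates at least $\delta m$ constraints, then $\vcdim(H)<t/\rho$.
\end{itemize}
They can be computed in time $2^{\bigO(k(k+m))}n^{\bigO(1)}$, and $H$ can be chosen to be bipartite, split or co-bipartite. The hidden constants depend only on $\rho$ and $\delta$.
\end{theorem}

The converse is proved in Appendix~\ref{app:converse}.

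\begin{theorem}\label{thm:converse}
For every constant $\rho>2$, there is $\delta>0$ such that \GapVC{\rho} has a many-one FPT reduction to \GapCSP{\delta}.
\end{theorem}

\begin{corollary}\label{cor:equiv}
The following statements are equivalent.
\begin{enumerate}
\item PIH is false.
\item Graph VC-dimension has an FPT $\rho$-approximation for some constant $\rho$.
\item Graph VC-dimension has an FPT $(2+\varepsilon)$-approximation for every $\varepsilon>0$.
\end{enumerate}
Moreover, for each constant $\rho>2$, \GapVC{\rho} is $W[1]$-hard if and only if the $W[1]$-hardness form of PIH holds.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:converse} gives $1\Rightarrow3$, and $3\Rightarrow2$ is immediate. Theorem~\ref{thm:hard}, applied with $\lceil\rho\rceil$, reduces \GapCSP{\delta} to \GapVC{\rho} for every $\delta$, which gives $2\Rightarrow1$. The same two reductions transfer $W[1]$-hardness.
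\end{proof}

\begin{corollary}
Assume PIH, and let $\mathcal C$ be a hereditary graph class. If $\mathcal C$ has bounded VC-dimension, then the VC-dimension can be computed in polynomial time on $\mathcal C$. Otherwise, it has no constant-factor FPT approximation on $\mathcal C$.
\end{corollary}

\begin{proof}
The first case is exhaustive search. Bousquet et al.~\cite{BLLPT15} proved that a hereditary class of unbounded VC-dimension contains all bipartite graphs, all split graphs or all co-bipartite graphs. So Theorem~\ref{thm:hard} applies in the second case.
\end{proof}

With more than FPT time, the gap can be created from scratch. This is shown in Appendix~\ref{app:clique}.

\begin{theorem}\label{thm:clique}
For any $n$-vertex graph $G$ and integers $2\le k\le n$ and $1\le\rho\le k$, there are a graph $H$ and an integer $t$ such that:
\begin{itemize}
\item if $G$ has a $k$-clique, then $\vcdim(H)\ge t$;
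\item if $G$ has no $k$-clique, then $\vcdim(H)<t/\rho$.
\end{itemize}
They can be computed in time $n^{\bigO(\rho^{1/4}k^{3/4}\log(k\log n))}$, where the hidden constant is absolute. The graph $H$ can be chosen to be bipartite, split or co-bipartite.
\end{theorem}

\begin{corollary}\label{cor:clique}
If graph VC-dimension has a polynomial-time constant-factor approximation, then $k$-Clique can be solved in time $n^{\bigO(k^{3/4}\log(k\log n))}$. If it has a polynomial-time $(\log n)^{\gamma}$-approximation for a constant $0<\gamma<1/2$, then $k$-Clique with $k\le\log n$ can be solved in time $n^{(\log n)^{3/4+\gamma/2+o(1)}}$.
\end{corollary}

\begin{proof}
For the first claim, take for $\rho$ an integer upper bound on the factor, and use exhaustive search when $k\le\rho$. For the second, add at most $\lceil\log n\rceil$ universal vertices so that the target size becomes $k=\lceil\log n\rceil$, and take $\rho=\lceil k^{2\gamma}\rceil$. Then $\log|V(H)|=\bigO(k^{7/4+\gamma/2}\log k)$, which is at most $k^2$ for large $n$. The approximation factor on $H$ is thus at most $\rho$, and the algorithm distinguishes the two cases.
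\end{proof}

\section{Simple bounds}\label{sec:bounds}

In this section, $H$ is a graph whose vertices are partitioned into two non-empty \emph{sides} $A$ and $B$. A subset $X$ of one side is \emph{cross-shattered} if each of its subsets is the trace of a vertex of the other side. Such a set is shattered. Our first bound is a variant of the pruning rule in~\cite[Lemma~1]{CCDV24}; a similar count appears in~\cite{MR17}.

\begin{lemma}\label{lem:count}
Let $X$ be cross-shattered and $Y\subseteq X$. Suppose that the vertices of the other side that are adjacent to all of $Y$ have at most $c$ distinct traces on $X$. Then $|X|\le|Y|+\log c$.
\end{lemma}

\begin{proof}
Each of the $2^{|X|-|Y|}$ subsets of $X$ that contain $Y$ is one of these traces.
\end{proof}

\begin{lemma}\label{lem:sides}
Suppose that each side is a clique or a stable set, and that all cross-shattered sets have size at most $s$. Then $\vcdim(H)\le s+5$.
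\end{lemma}

\begin{proof}
Let $X$ be shattered. The trace of a vertex of $A$ on $X\cap A$ is empty, a singleton, or the whole of $X\cap A$. The same holds for $B$. If both $X\cap A$ and $X\cap B$ had at least three vertices, then a set made of two vertices of each would not be a trace. By symmetry, we may thus assume that $|X\cap B|\le2$.

We may also assume that $X\cap A$ contains three distinct vertices $u,v,w$, since otherwise $|X|\le4$. Let $X'=(X\cap A)\setminus\{u,v,w\}$. For every $Z\subseteq X'$, some vertex has trace $Z\cup\{u,v\}$ on $X$, and this vertex must lie in $B$. Hence $X'$ is cross-shattered, and $|X|\le|X'|+5\le s+5$.
\end{proof}

Both sides have to be controlled, because the VC-dimension of a set system and that of its dual can be exponentially far apart~\cite{Ass83}.

\section{Reduction}\label{sec:red}

A \emph{test system} $\T$ over a prime field $\F$ of order $q$ consists of:
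\begin{itemize}
\item positive integers $r,M,d,t$, an integer $D\ge0$ and a finite alphabet $\Sigma$;
\item for each $i\in[t]$, a matrix $\Lambda_i\in\F^{d\times r}$ and the table of a function $P_i:\F^{d\times M}\to\Sigma$;
\item a non-empty list $\W\subseteq\Sigma^t$ of words, any two distinct ones agreeing in at most $D$ positions.
\end{itemize}
The unknown is a matrix $x\in\F^{r\times M}$, and test $i$ reads the $d$ linear combinations $\Lambda_ix$ of its rows. A pair $(x,w)$ with $w\in\W$ \emph{passes} test $i$ if $P_i(\Lambda_ix)=w_i$. We let $\val(\T)$ be the maximum number of tests passed by one pair.

\begin{theorem}\label{thm:main}
Let $\T$ be a test system, and let $\tau=r+D+2+\log(rt)$. There is a graph $H$ with
\[
\val(\T)\le\vcdim(H)\le\max\{\val(\T),\tau\}+5
\]
and
\[
|V(H)|\le t\,q^{dM}+(q2^t)^{r+1}q^{2M}|\W|.
\]
It can be computed in time polynomial in $|V(H)|$ and the size of $\T$, and it can be chosen to be bipartite, split or co-bipartite.
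\end{theorem}

\subsection{Outline of the method}

As in~\cite{MR17}, one side of $H$ consists of local assignments: a vertex names a test and a possible value of what this test reads. A vertex of the other side selects a subset of the tests and checks the corresponding local assignments. In~\cite{MR17}, the subset is chosen freely and additional elements select the check. Half of the intended shattered set can then be shattered in any instance, which limits the gap to $2$.

Here, the check compares polynomial fingerprints at a point $\alpha$ of a large field, and \emph{the selected subset is a function of $\alpha$}. If some local assignments are inconsistent, then $r+1$ of them already leave fewer than $r$ possibilities for $\alpha$. This also leaves fewer than $r$ possible subsets, and Lemma~\ref{lem:count} applies. The use of algebraic codes to limit common neighborhoods is in the spirit of the threshold graphs of~\cite{Lin18,KL21}. The link between small common neighborhoods and small VC-dimension also underlies~\cite{Man23}.

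\subsection{Construction}

Let $c$ be the least integer with $q^c\ge2^t$ and $cr\ge M$, and let $\K$ be the extension of $\F$ of degree $c$. Fix a map $\mu$ from $\K$ onto the set of all subsets of $[t]$.

The polynomials of degree less than $r$ over $\K$ form an $\F$-vector space of dimension $cr\ge M$. Fix an injective $\F$-linear map $u\mapsto p_u$ from $\F^M$ into this space. For $\alpha\in\K$, the \emph{fingerprint} of $u$ at $\alpha$ is $\varphi_\alpha(u)=p_u(\alpha)$. Each $\varphi_\alpha$ is $\F$-linear, and
\begin{equation}\label{eq:roots}
|\{\alpha\in\K \mid \varphi_\alpha(u)=0\}|<r\qquad\text{for every }u\ne0.
\end{equation}
We apply $\varphi_\alpha$ to a matrix row by row, which yields a column vector over $\K$. By linearity, $\varphi_\alpha(\Lambda_ix)=\Lambda_i\varphi_\alpha(x)$.

The sides of $H$ are
\[
A=[t]\times\F^{d\times M}\qquad\text{and}\qquad B=\K\times\K^r\times\W.
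\]
We call $i$ the \emph{index} of $(i,z)\in A$, and $\alpha$ the \emph{point} of $(\alpha,h,w)\in B$. These two vertices are adjacent when the following three conditions hold:
\[
\text{(a)}\ \ i\in\mu(\alpha),\qquad
\text{(b)}\ \ \varphi_\alpha(z)=\Lambda_ih,\qquad
\text{(c)}\ \ P_i(z)=w_i.
\]
Each side is made a clique or a stable set, according to the type of graph wanted.

\subsection{Analysis}

\begin{lemma}\label{lem:lower}
Some cross-shattered subset of $A$ has size $\val(\T)$.
\end{lemma}

\begin{proof}
Let $I$ be the set of tests passed by an optimal pair $(x,w)$, and let $X=\{(i,\Lambda_ix)\mid i\in I\}$. Given $J\subseteq I$, choose $\alpha$ with $\mu(\alpha)=J$. The vertex $(\alpha,\varphi_\alpha(x),w)$ satisfies (b) and (c) with every vertex of $X$. Its trace on $X$ is therefore $\{(i,\Lambda_ix)\mid i\in J\}$.
\end{proof}

\begin{lemma}\label{lem:A}
Every cross-shattered set $X\subseteq A$ satisfies
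\[
|X|\le\max\{\val(\T),\ r+D+2+\log r\}.
\]
\end{lemma}

\begin{proof}
Consider the linear system formed by the conditions $\Lambda_ix=z$ for $(i,z)\in X$, in the unknown $x\in\F^{r\times M}$. Row by row, it consists of equations $\lambda x=u$ with row vectors $\lambda\in\F^r$ and $u\in\F^M$.

Suppose first that it has a solution $x$. Then the vertices of $X$ have distinct indices. Some vertex $(\alpha,h,w)$ is adjacent to all of $X$. By (c), the pair $(x,w)$ passes the $|X|$ corresponding tests, and so $|X|\le\val(\T)$.

Suppose now that there is no solution. Choose equations $\lambda_jx=u_j$, for $1\le j\le p$, such that $\lambda_1,\dots,\lambda_p$ is a basis of the space spanned by all the vectors $\lambda$ of the system. We have $0\le p\le r$. By linear independence, these equations have a common solution, which must violate some equation $\lambda_0x=u_0$ of the system. Writing $\lambda_0=\sum_{j=1}^pc_j\lambda_j$ with $c_j\in\F$, we get
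\[
u^*:=u_0-\sum_{j=1}^pc_ju_j\ne0.
\]
Let $Y\subseteq X$ consist of at most $r+1$ vertices that supply these $p+1$ equations. Add at most $D+1$ vertices of $X$ to $Y$, so that $Y$ contains either all the indices occurring in $X$, or at least $D+1$ distinct indices. Then $|Y|\le r+D+2$.

Let $(\alpha,h,w)\in B$ be adjacent to all of $Y$. By (b), we have $\lambda_jh=\varphi_\alpha(u_j)$ for $0\le j\le p$. It follows that
\[
\varphi_\alpha(u^*)=\Big(\lambda_0-\sum_{j=1}^pc_j\lambda_j\Big)h=0,
\]
and \eqref{eq:roots} leaves fewer than $r$ possible values for $\alpha$.

We claim that $\alpha$ determines whether such a vertex is adjacent to a given $(i,z)\in X$.
\begin{itemize}
\item Condition (a) involves only $\alpha$.
\item Each row of $\Lambda_i$ is a linear combination of $\lambda_1,\dots,\lambda_p$. So $\Lambda_ih$ is determined by the values $\lambda_jh=\varphi_\alpha(u_j)$, and $\alpha$ determines whether (b) holds.
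\item For each $(i',z')\in Y$, we have $w_{i'}=P_{i'}(z')$. If $i$ occurs in $Y$, this fixes $w_i$. Otherwise it fixes at least $D+1$ positions of $w$, and hence the whole word. In both cases, $Y$ alone determines whether (c) holds.
\end{itemize}
Thus the vertices of $B$ adjacent to all of $Y$ have at most $r$ traces on $X$. Lemma~\ref{lem:count} gives $|X|\le r+D+2+\log r$.
\end{proof}

\begin{lemma}\label{lem:B}
Every cross-shattered set $X\subseteq B$ satisfies $|X|\le r+\log t$.
\end{lemma}

\begin{proof}
Assume that $X$ is non-empty, and let $S$ be the set of points occurring in $X$. Let $Y\subseteq X$ consist of $\min\{r,|S|\}$ vertices with distinct points.

Consider two vertices $(i,z)$ and $(i,z')$ with the same index, both adjacent to all of $Y$. As $Y$ is non-empty, (c) gives $P_i(z)=P_i(z')$. By (b), $\varphi_\alpha(z)=\varphi_\alpha(z')$ for every point $\alpha$ occurring in $Y$. If $|Y|=r$, then \eqref{eq:roots}, applied to the rows of $z-z'$, gives $z=z'$. Otherwise, all points of $S$ occur in $Y$. In both cases $\varphi_\alpha(z)=\varphi_\alpha(z')$ for all $\alpha\in S$, so the two vertices have the same trace on $X$.

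The vertices of $A$ adjacent to all of $Y$ therefore have at most one trace per index. We conclude by Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:lower}. The upper bound follows from Lemmas~\ref{lem:sides}, \ref{lem:A} and~\ref{lem:B}. By the minimality of $c$, we have $|\K|\le q\,2^tq^{M/r}$. Hence $|\K|^{r+1}\le(q2^t)^{r+1}q^{2M}$, which gives the bound on $|V(H)|$. The field $\K$ can be built by exhaustive search in time polynomial in $|\K|$, and each adjacency is then tested directly.
\end{proof}

\section{Conclusion}

For FPT algorithms, all constant approximation factors above $2$ for graph VC-dimension are equally hard, and their hardness is equivalent to PIH. Two questions remain. The exponent of $n$ in Theorem~\ref{thm:hard} grows with $\log\rho$, and we do not know whether PIH alone excludes a factor that grows with the parameter. It would also be interesting to lower the exponent $3/4$ in Theorem~\ref{thm:clique}, ideally to the point of a polynomial-time reduction for constant $\rho$ and $k\le\log n$.

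\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
We first amplify the gap by a standard disperser argument (see, e.g.,~\cite{CCK17}). Let $a=\lceil\ln(4\mathrm{e}\rho)/\delta\rceil$. Let $s$ be the least integer such that $s>m$ and $s\ge k+8+\log(2\rho sk)$, and set $t=2\rho s$. Then $t=\bigO(k+m)$.

\smallskip\noindent\textbf{Claim.} \emph{There is a list of $t$ tuples, each made of $a$ constraints, such that any set $S$ of at most $(1-\delta)m$ constraints fully contains fewer than $s$ tuples of the list.}

\smallskip
To see this, draw all entries of all tuples independently and uniformly. For a fixed set $S$, the probability that at least $s$ tuples lie in $S$ is at most
\[
\binom ts(1-\delta)^{as}\le\big(2\mathrm{e}\rho\,\mathrm{e}^{-\delta a}\big)^s\le2^{-s}.
\]
There are at most $2^m<2^s$ sets $S$, which proves the claim. We find such a list by trying all $m^{at}$ possibilities, in time $2^{\bigO(k(k+m))}$.

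We now define a test system $\T$ with $q=2$, $r=k$, $M=\lceil\log n\rceil$ and $d=2a$. Encode the values of the domain by distinct vectors of $\F^M$, and associate the rows of $x$ with the variables. The matrix $\Lambda_i$ selects, for each constraint of the $i$th tuple, the rows of its two variables. The function $P_i$ equals $1$ if each of these $a$ pairs of rows encodes a pair of values allowed by its constraint, and $0$ otherwise. The list $\W$ contains only the all-ones word, so we can take $D=0$. Let $H$ be the graph given by Theorem~\ref{thm:main}.

If the CSP is satisfiable, then $\val(\T)=t$, and $\vcdim(H)\ge t$.

Suppose that every assignment violates at least $\delta m$ constraints. Decode any matrix $x$ into an assignment, giving an arbitrary value to each row that is not a valid code. If $x$ passes a test, then this assignment satisfies all constraints of the corresponding tuple. By the claim, $\val(\T)<s$. We also have $\tau=k+2+\log(kt)<s$ and $s>5$. Therefore
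\[
\vcdim(H)<s+5<2s=t/\rho.
\]

Finally, $2^M\le2n$ gives $|V(H)|\le t(2n)^{2a}+2^{(t+1)(k+1)}(2n)^2$, and the time bound follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We use the Sauer--Shelah lemma~\cite{Sau72,She72}: a family of subsets of $[k]$ that shatters no set of more than $j$ elements has at most $\sum_{i\le j}\binom ki$ members. The same lemma is behind the factor $2$ found by Mossel and Umans~\cite{MU02} for set systems described by circuits. We also use the bound $\sum_{i\le\theta k}\binom ki\le2^{\ent(\theta)k}$ for $0<\theta\le1/2$, where $\ent$ is the binary entropy function.

\begin{proof}
As $\rho>2$, the number $\eta=(1-\ent(1/\rho))/2$ is positive. Fix a rational $\delta\in(0,1/4]$ with $\ent(2\delta)\le\eta$.

Let $(G,k)$ be an instance of \GapVC{\rho}. If $k\le1/\eta$ or $G$ has fewer than two vertices, we solve it in polynomial time by exhaustive search, and output a fixed instance with the same answer. Otherwise, we build a CSP with domain $V(G)$. It has a variable $x_i$ for each $i\in[k]$, and a variable $y_S$ for each $S\subseteq[k]$. For each of the $k2^k$ pairs $(i,S)$, it has the constraint
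\[
x_i\in N[y_S]\iff i\in S.
\]
This takes FPT time, and the new parameter is $k+2^k$. If $\vcdim(G)\ge k$, then a shattered set of size $k$ and vertices realizing its subsets satisfy all constraints.

Assume that $\vcdim(G)<k/\rho$, and that some assignment violates fewer than $\delta k2^k$ constraints. For each $S\subseteq[k]$, let $S^*=\{i\mid x_i\in N[y_S]\}$, and let $\mathcal F$ be the family of all sets $S^*$. The number of violated constraints on $y_S$ is $|S\mathbin{\triangle}S^*|$. By Markov's inequality, at least $2^{k-1}$ sets $S$ satisfy $|S\mathbin{\triangle}S^*|\le2\delta k$. Each member of $\mathcal F$ is within this distance of at most $2^{\eta k}$ sets. Hence
\[
|\mathcal F|\ge2^{k-1-\eta k}.
\]
On the other hand, if $\mathcal F$ shatters $I\subseteq[k]$, then the vertices $x_i$ with $i\in I$ are distinct and form a shattered set of $G$. So $|I|<k/\rho$, and the Sauer--Shelah lemma gives
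\[
|\mathcal F|\le2^{\ent(1/\rho)k}=2^{k-2\eta k}.
\]
Together these bounds give $\eta k\le1$, a contradiction.
\end{proof}

The same proof works for an explicitly given set system, with the $x_i$ ranging over its elements and the $y_S$ over its sets. Corollary~\ref{cor:equiv} therefore also holds for set systems.

\section{Proof of Theorem~\ref{thm:clique}}\label{app:clique}

The test system below uses classical arithmetization. Low-degree extensions are used as in~\cite{BFLS91}, and the words of $\W$ play the role of the prover's polynomial in the protocol of~\cite{AW09}.

\begin{proof}
Let $b=\max\{2,\lceil(k/\rho)^{1/4}\rceil\}$ and $g=\lceil k/b\rceil$. Note that $b\le k$. Add $bg-k<b$ universal vertices to $G$. The resulting graph $G'$ has at most $2n$ vertices, and it has a clique of size $bg$ if and only if $G$ has a $k$-clique. Name its vertices by distinct strings of $\ell=\lceil\log(2n)\rceil\ge2$ bits. Set
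\[
r=2b,\qquad M=g\ell,\qquad d=4,\qquad D=\ell b^2,\qquad t=5\rho D.
\]
Let $q$ be a prime with $t+2k^2<q\le2(t+2k^2)$. We regard $[t]$ as a subset of $\F$.

\paragraph*{Counting bad pairs.}
Call a pair of $\ell$-bit strings \emph{bad} unless they name two distinct adjacent vertices of $G'$. The indicator function of bad pairs agrees on $\{0,1\}^{2\ell}$ with a multilinear polynomial $E$ over $\F$, of degree at most $2\ell$. Split a pair $(v,v')\in\F^M\times\F^M$ into $2g$ consecutive pieces $v_1,\dots,v_{2g}\in\F^\ell$, and define
\[
Q(v,v')=\sum_{1\le j<j'\le2g}E(v_j,v_{j'}).
\]
This polynomial has degree at most $2\ell$, and the sum has fewer than $2k^2<q$ terms. So for $0/1$ vectors $v$ and $v'$, we have $Q(v,v')=0$ if and only if the $2g$ pieces name the vertices of a clique of size $2g$.

\paragraph*{The tests.}
Denote the rows of the unknown by $x_1,\dots,x_b,y_1,\dots,y_b\in\F^M$. Let $\beta=\binom b2$, and list the pairs of distinct elements of $[b]$ as $\{a_j,a'_j\}$ for $j\in[\beta]$. We define four polynomials in one variable $\xi$, with coefficients in $\F^M$:
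\begin{itemize}
\item $U$ has degree less than $b$, and $U(j)=x_j$ for $j\in[b]$;
\item $R(\xi)=\sum_{j=1}^by_j\xi^{j-1}$;
\item $L$ and $L'$ have degree less than $\beta$, and $L(j)=x_{a_j}$, $L'(j)=x_{a'_j}$ for $j\in[\beta]$.
\end{itemize}
By Lagrange interpolation, each of $U(i),R(i),L(i),L'(i)$ is a linear combination of the rows, with coefficients that do not depend on the unknown. These four combinations define $\Lambda_i$.

Let $Z(\xi)=\prod_{j=1}^b(\xi-j)$, and write $\circ$ for the coordinatewise product. With $\Sigma=\F\cup\{\bot\}$, put
\[
P_i(u,u',v,v')=
\begin{cases}
Q(v,v')&\text{if }u\circ u-u=Z(i)\,u',\\
\bot&\text{otherwise.}
\end{cases}
\]
The list $\W$ consists of the words $(f(1),\dots,f(t))$, where $f\in\F[\xi]$ has degree at most $D$ and vanishes on $[\beta]$. Two distinct such words agree in at most $D$ positions. This defines a test system $\T$, and we let $H$ be the graph given by Theorem~\ref{thm:main}.

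For every value of the unknown, $Q(L,L')$ has degree at most $2\ell(\beta-1)\le D$. Each coordinate of $U\circ U-U-ZR$ has degree at most $2b-1\le D$.

\paragraph*{The case where $G$ has a $k$-clique.}
Write the names of the vertices of a clique of size $bg$ in $G'$ into $x_1,\dots,x_b$, with $g$ names per row. These rows are $0/1$ vectors, so $U\circ U-U$ vanishes on $[b]$. It is thus the product of $Z$ and a polynomial of degree at most $b-2$. Choose $y_1,\dots,y_b$ so that $R$ is this polynomial. The polynomial $f=Q(L,L')$ vanishes on $[\beta]$, so it defines a word of $\W$. With this word, all tests are passed, and $\vcdim(H)\ge t$.

\paragraph*{The case where $G$ has no $k$-clique.}
Suppose that some value of the unknown passes more than $D$ tests, with the word defined by a polynomial $f$. As $\bot$ occurs in no word of $\W$, the two equalities
\[
U\circ U-U=ZR\qquad\text{and}\qquad Q(L,L')=f
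\]
hold at more than $D$ points. By the degree bounds, they hold identically.

Evaluating the first on $[b]$ shows that $x_1,\dots,x_b$ are $0/1$ vectors. Evaluating the second on $[\beta]$ shows that any two of these rows together name a clique of size $2g$. Since $b\ge2$, any two of the $bg$ pieces lie in a common pair of rows. So $G'$ has a clique of size $bg$, a contradiction.

Hence $\val(\T)\le D\le\tau$, and
\[
\vcdim(H)\le\tau+5=D+\big(2b+\log(2b)\big)+7+\log\rho+\log(5D).
\]
We have $D\ge2b^2\ge8$ and $\log\rho\le\ell\le D$. Each of the five terms is therefore at most $D$, and the third is smaller than $D$. Thus $\vcdim(H)<5D=t/\rho$.

\paragraph*{Running time.}
We have $|\W|\le q^{D+1}$ and $\log q=\bigO(\log(k\log n))$. The polynomial $Q$ can be evaluated in time polynomial in $n$. By Theorem~\ref{thm:main}, the logarithm of the total running time is
\[
\bigO\big(bt+(M+D)\log q\big)=\bigO\Big(\ell\big(\rho b^3+(k/b+b^2)\log q\big)\Big).
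\]
Since $(k/\rho)^{1/4}\le b\le2(k/\rho)^{1/4}$, each of $\rho b^3$, $k/b$ and $b^2$ is $\bigO(\rho^{1/4}k^{3/4})$. As $\ell=\bigO(\log n)$, the stated bound follows.
\end{proof}

\end{document}
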